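# Diversity and degrees of freedom in regression ensembles with trainable basis functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative Correlation Learning (NCL) trains an ensemble with an explicit reward for diversity. Reeve and Brown proved that, with fixed basis functions, the degrees of freedom of the ensemble is an increasing and convex function of the diversity parameter. Their experiments suggested that monotonicity persists for deep networks. This paper removes the assumption of fixed basis functions. For arbitrary networks with a linear output layer, trained to a global minimum, we give an exact formula for the degrees of freedom. Its average over signal directions is the same at every signal-to-noise ratio. Outside one trivial case, this average is strictly increasing and has a *concave reciprocal*, which is stronger than convexity. No further restriction on its shape holds in the limit. We bound the deviation from the average for individual signals, and determine exactly the signals for which monotonicity holds in every such ensemble. For arbitrary model classes, we show that degrees of freedom grows with the diversity parameter at precisely the rate at which diversity grows with the noise variance. Finally, we prove that monotonicity fails for some signal in every ensemble of copies of a non-convex model class.

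*Keywords:* Degrees of freedom, Negative Correlation Learning, ensembles, deep neural networks, statistical dimension.

## 1. Introduction

An ensemble improves on its members only to the extent that they disagree. Negative Correlation Learning (NCL) [12, 3] builds this principle into the loss function, where a *diversity parameter* $\lambda\in[0,1]$ interpolates between independent and joint training. Reeve and Brown [16] explained why large values of $\lambda$ overfit: the degrees of freedom of the ensemble is increasing and convex in $\lambda$. Their theorem requires each member to be linear in a fixed set of basis functions, so it does not cover networks whose hidden layers are trained. For these they gave Monte-Carlo evidence. We consider three questions:

- What form does the theorem take when the basis functions are trained?
- Which degrees of freedom curves can then occur?
- Does monotonicity hold regardless of the underlying signal?

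Our answers come from studying the optimal value of the NCL loss, which has useful convexity properties even when the training problem is non-convex. We obtain the following results.

- We give a formula for the degrees of freedom of any ensemble of networks with linear output layers. Its average over signal directions is increasing with a concave reciprocal, and these properties characterise the limiting curves (Section 3).
- We bound the effect of the signal, and find the exact signal strength up to which no averaging is needed (Section 4).
- We prove an identity linking diversity and degrees of freedom for all model classes and all signals (Section 5).
- We show that monotonicity for all signals is false for tanh and ReLU networks with fewer parameters than data points (Section 6).
- We express the average risk in terms of the degrees of freedom curve, and give conditions under which $\lambda=1$ is sub-optimal (Section 7).

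With fixed basis functions the degrees of freedom does not depend on the signal, so averaging changes nothing and we recover the monotonicity and convexity proved in [16].

Section 2 sets out the framework and reviews earlier work. The proofs are given in the appendices.

## 2. Background

Fix design points $x_1,\dots,x_N$ with $N\ge2$, and identify each function with its vector of values in $\mathbb R^N$. We observe $y=\mu+\sigma Z$, where $\mu\in\mathbb R^N$ is the signal, $\sigma>0$ and $Z\sim\mathcal N(0,I_N)$. Norms are Euclidean, so our errors are $N$ times those in [16].

### 2.1. Negative Correlation Learning

An ensemble has $M\ge2$ members. Let $K_m\subseteq\mathbb R^N$ be the closure of the non-empty set of prediction vectors available to member $m$. For $\mathcal F=(f_1,\dots,f_M)\in K_1\times\dots\times K_M$, the ensemble prediction and the diversity are
$$F=\frac1M\sum_{m=1}^M f_m,\qquad D(\mathcal F)=\frac1M\sum_{m=1}^M\|f_m-F\|^2 .$$
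The NCL loss is
$$L_\lambda(\mathcal F,y)=\frac1M\sum_{m=1}^M\|f_m-y\|^2-\lambda D(\mathcal F)=\|F-y\|^2+(1-\lambda)D(\mathcal F).\tag{1}$$
Write $A_\lambda(y)$ for its infimum over $\mathcal F$, which is unaffected by our taking closures.

For $\lambda<1$ the loss is coercive. We let $F_\lambda(y)$ and $D_\lambda(y)$ be the prediction and diversity of a global minimiser. We let $F_1(y)$ be a nearest point to $y$ in the closure of the set of ensemble predictions. For each $\lambda$ these are uniquely determined for almost every $y$ (Lemma 12), so ties may be broken arbitrarily. The training error is $R_{\rm emp}(\lambda,y)=\|F_\lambda(y)-y\|^2$.

**Definition 1** (Conic and degenerate ensembles). *An ensemble is conic if $sK_m\subseteq K_m$ for all $s\in\mathbb R$ and all $m$. It is degenerate if all the $K_m$ are equal to one convex set.*

Members of the form $f_m(x)=\langle w_m,\phi_m(x;\theta_m)\rangle$, with $w_m\in\mathbb R^H$ unrestricted, always give a conic ensemble. The trainable basis functions $\phi_m$ may have any depth, width or activation. Conversely, every conic ensemble has this form: take $H=1$, $\theta\in K_m$ and $\phi_m(x_n;\theta)=\theta_n$.

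In a degenerate ensemble, (1) shows that $F_\lambda(y)$ is the projection onto the common set for every $\lambda$. The diversity parameter then has no effect.

### 2.2. Degrees of freedom

Reeve and Brown define degrees of freedom as the divergence of $y\mapsto F_\lambda(y)$. With trainable basis functions this map can jump, and the divergence no longer accounts for the gap between training and true error [8]. We therefore use Efron's definition [6].

**Definition 2** (Degrees of freedom). $\displaystyle \mathrm{df}(\lambda;\mu,\sigma^2)=\sigma^{-2}\,\mathbb E\langle y-\mu,F_\lambda(y)\rangle .$

This is the expected divergence for Lipschitz estimators [17], and the divergence itself for linear ones. Expanding the square gives, with no regularity assumption,
$$\mathbb E\|F_\lambda(y)-\mu\|^2=\mathbb E R_{\rm emp}(\lambda,y)+2\sigma^2\,\mathrm{df}(\lambda;\mu,\sigma^2)-N\sigma^2.\tag{2}$$

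### 2.3. Earlier work and open questions

**Theorem 3** (Reeve and Brown [16, Theorem 5]). *Suppose that each $K_m$ is spanned by $H$ linearly independent fixed basis functions. Let $\Gamma$ be the Gram matrix of all $MH$ functions and $\Gamma^{\rm diag}$ its block diagonal part. Then*
$$\mathrm{df}=\operatorname{trace}\Big(\Gamma\big(M(1-\lambda)\Gamma^{\rm diag}+\lambda\Gamma\big)^+\Big).$$
*This is continuous, increasing and convex in $\lambda$, strictly so if $\operatorname{rank}\Gamma>H$. The training error is continuous and non-increasing.*

Later work has extended NCL to other losses [4], related it to PAC-Bayesian bounds [14], and examined the failure of joint training in deep ensembles [10, 1]. We know of no extension of Theorem 3 to trainable basis functions.

The wider literature suggests caution. Kaufman and Rosset [11] proved monotonicity of degrees of freedom for nested symmetric linear smoothers, but gave counterexamples for the lasso and for constrained ridge regression. Janson, Fithian and Hastie [9] showed that projection onto any closed non-convex set has unbounded degrees of freedom.

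We borrow two ideas. The first is to write a nearest-point map as the gradient of a convex function, a device of Asplund which Hansen and Sokol [8] applied to degrees of freedom. The second, from [9], is to place the signal at a point with two nearest points. Such a point exists for every closed non-convex subset of $\mathbb R^N$, by the Bunt–Motzkin theorem [13].

## 3. A theoretical investigation of the degrees of freedom with trainable basis functions

For a non-degenerate conic ensemble define
$$V_\lambda(y)=\sup_{\mathcal F:\,F\ne0}\ \frac{\langle y,F\rangle^2}{\|F\|^2+(1-\lambda)D(\mathcal F)},\qquad d(\lambda)=\mathbb E\,V_\lambda(Z).\tag{3}$$
The following is our main result.

**Theorem 4.** *For every non-degenerate conic ensemble the following hold.*

*(a) For all $\lambda\in[0,1]$, $\mu$ and $\sigma$, with $b=\mu/\sigma$,*
$$\mathrm{df}(\lambda;\mu,\sigma^2)=\mathbb E\Big[\big(1-\tfrac12\langle b,Z\rangle\big)V_\lambda(b+Z)\Big].$$
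*For every $r\ge0$, the average of this quantity over the sphere $\|\mu\|=r$ is $d(\lambda)$.*

*(b) The function $d$ is positive, continuous and strictly increasing on $[0,1]$, and $1/d$ is concave. In particular, both $d$ and $\log d$ are strictly convex. For $\lambda<1$ we have $d'(\lambda)=\mathbb E D_\lambda(Z)$.*

*(c) For every $y$ the training error is non-increasing in $\lambda$. For every $\mu$ and $\sigma$ its expectation is continuous and strictly decreasing.*

In the setting of Theorem 3, $d$ is the trace given there, and non-degeneracy is exactly the condition $\operatorname{rank}\Gamma>H$. Thus the interpretation of diversity as inverse regularisation in [16] extends to networks of any depth.

Taking $r=0$ shows that $d$ measures the capacity of the ensemble to fit pure noise. It is a fixed design counterpart of the intrinsic degrees of freedom of Patil, Du and Tibshirani [15]. It is also an analogue of the statistical dimension of a convex cone [2].

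Our next result shows that Theorem 4(b) captures every restriction on the limiting shape.

**Theorem 5.** *Let $g:[0,1]\to(0,\infty)$ be continuous. There is a sequence of non-degenerate conic ensembles, with $N$ allowed to grow, whose curves $d_n$ satisfy $d_n/n\to g$ uniformly if and only if $g$ is non-decreasing and $1/g$ is concave. One may take $M=2$ and $K_1=K_2$.*

For example, the limiting curve can remain flat up to a prescribed value of $\lambda$ and then rise with positive slope.

## 4. How much does the signal matter?

We first show that $d$ also describes individual signals when the networks are large.

**Theorem 6.** *Consider a non-degenerate conic ensemble.*

*(a) For every $\mu$,* $\ |\mathrm{df}(\lambda;\mu,\sigma^2)-d(\lambda)|\le(\|\mu\|/\sigma)\sqrt{d(\lambda)}$.

*(b) If $\mu\sim\mathcal N(0,\tau^2I_N)$, then* $\ \mathbb E_\mu\big(\mathrm{df}(\lambda;\mu,\sigma^2)-d(\lambda)\big)^2\le(\tau^2/\sigma^2)\,d(\lambda)$.

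*(c) With $\mu$ as in (b) and $\tau/\sigma$ fixed, along any sequence of such ensembles with $d(0)\to\infty$,*
$$\sup_{\lambda\in[0,1]}\left|\frac{\mathrm{df}(\lambda;\mu,\sigma^2)}{d(\lambda)}-1\right|\to0\quad\text{in probability.}$$

If each member can produce $H$ linearly independent basis functions, then $d(0)\ge H$. So part (c) applies as this effective width grows, whatever the depth or the number of members.

We can also identify the signals for which the conclusion is exact in every ensemble. For $\xi\sim\mathcal N(0,1)$, let
$$a_N=\operatorname*{argmin}_{a>0}\ a^{-2}\,\mathbb E|a+\xi|^{N+1}.$$

**Theorem 7.** *The minimiser $a_N$ is unique, and $\sqrt N a_N$ converges to the positive root $2.065\ldots$ of $x\tanh x=2$. Fix $M\ge2$, $\mu$ and $\sigma$.*

*(a) If $\|\mu\|\le a_N\sigma$, then for every non-degenerate conic ensemble $\lambda\mapsto\mathrm{df}(\lambda;\mu,\sigma^2)$ is strictly increasing and has a concave reciprocal.*

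*(b) If $\|\mu\|>a_N\sigma$, then for some conic ensemble this function is strictly decreasing on all of $[0,1]$.*

The radius is small. Beyond it, any theorem covering all architectures must involve an average or an error term, as Theorems 4 and 6 do.

## 5. Diversity and noise

We now allow arbitrary model classes, including networks with bounded weights. We also wish to cover strong signals that are aligned with the model, and so are far from a random direction. To this end we hold the signal fixed and average over the noise variance:
$$\overline{\mathrm{df}}(\lambda;\mu,v)=\frac1v\int_0^v\mathrm{df}(\lambda;\mu,t)\,dt .$$
With fixed basis functions this average again changes nothing.

**Theorem 8.** *For every ensemble, every $\mu$ and every $v>0$ the following hold.*

*(a) The function $\lambda\mapsto\mathrm{df}(\lambda;\mu,v)$ is continuous on $[0,1]$ and continuously differentiable on $[0,1)$, where*
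$$\frac{\partial}{\partial\lambda}\,\mathrm{df}(\lambda;\mu,v)=\frac{\partial}{\partial v}\,\mathbb E\,D_\lambda(\mu+\sqrt vZ).$$

*(b) The function $\lambda\mapsto\overline{\mathrm{df}}(\lambda;\mu,v)-A_\lambda(\mu)/v$ is continuous and convex, and is strictly increasing unless the ensemble is degenerate. If $\mu\in\bigcap_mK_m$, then the same holds for $\overline{\mathrm{df}}$ itself.*

By (a), raising $\lambda$ adds degrees of freedom exactly when noisier data would produce more disagreement among the members. In (b), the correction is an approximation error, since $0\le A_\lambda(\mu)\le\frac1M\sum_m\operatorname{dist}(\mu,K_m)^2$. It vanishes for every signal that the members can represent, however strong.

## 6. The limits of monotonicity for deep neural network ensembles

The members of a deep ensemble usually share one architecture. In this case monotonicity cannot hold for all signals, unless NCL has no effect.

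**Theorem 9.** *Suppose that $K_1=\dots=K_M=K$ and that $K$ is not convex.*

*(a) Let $\mu$ have more than one nearest point in $K$. For every $B>0$ there are $\lambda\in(0,1)$ and $t>0$ with $\mathrm{df}(\lambda;\mu,t)<\mathrm{df}(0;\mu,t)-B$.*

*(b) If $K$ is bounded, then for every $\mu$ and all $0\le\lambda<\lambda'\le1$ there is $t>0$ with $\mathrm{df}(\lambda';\mu,t)<\mathrm{df}(\lambda;\mu,t)$.*

Part (b) shows that the average in Theorem 8(b) is needed even when $\mu\in K$. Part (a) applies to narrow networks of the type studied in [16, Section 8].

**Corollary 10.** *Suppose that the members share a fully connected tanh or ReLU architecture with biases, at least one hidden layer, a linear output layer and $p$ parameters. Suppose that the design points are distinct and $N>p$. Then the ensemble is conic and non-degenerate, so Theorem 4 applies. Nevertheless, for all $\sigma,B>0$ there are $\mu$ and $\lambda\in(0,1)$ with*
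$$\mathrm{df}(\lambda;\mu,\sigma^2)<\mathrm{df}(0;\mu,\sigma^2)-B.$$

Returning to the divergence definition does not restore monotonicity. Take two members of the form $x\mapsto w\max(\langle\theta,x\rangle,0)$, and let the design points be the standard basis of $\mathbb R^3$. Then $K$ is the union of the non-negative and non-positive orthants. Let $y_+$ and $y_-$ be the projections of $y$ onto them.

If both members use the same orthant, the best prediction is $y_\pm$, with loss $\|y\|^2-\|y_\pm\|^2$. If they use opposite orthants, then $D=\|F\|^2-\langle f_1,f_2\rangle\ge\|F\|^2$, with equality for disjoint supports. The best prediction is then $y/(2-\lambda)$, with loss $\|y\|^2-\|y\|^2/(2-\lambda)$. At $y=(3,4,-4)$ the divergence is therefore $2$ for $\lambda<9/25$, but $3/(2-\lambda)<2$ for $9/25<\lambda<1/2$.

## 7. Is joint training optimal?

For fixed basis functions, Reeve and Brown showed that noise makes $\lambda=1$ sub-optimal [16, Theorem 6]. Theorem 4 gives a version for trainable basis functions, because $d$ determines the whole average risk curve.

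**Theorem 11.** *Consider a non-degenerate conic ensemble. Let $\mu$ be independent of $Z$, with a rotationally invariant law and $\mathbb E\|\mu\|^2=N\tau^2$. Then $R(\lambda)=\mathbb E\|F_\lambda(y)-\mu\|^2$ satisfies*
$$R(\lambda)=N\tau^2+(\sigma^2-\tau^2)\,d(\lambda)-(\sigma^2+\tau^2)(1-\lambda)\,d'(\lambda),$$
*where the last term is omitted at $\lambda=1$. If $\tau\le\sigma$, then $R(\lambda)<R(1)$ for every $\lambda\in(0,1)$. If $d'$ is bounded, then for any $\tau$ we have $R(\lambda)<R(1)$ for all $\lambda<1$ sufficiently close to one. The derivative $d'$ is bounded for fixed basis functions, and for $M\ge N$ copies of any one architecture.*

## 8. Discussion

We have extended the degrees of freedom analysis of NCL from fixed to trainable basis functions. Monotonicity and convexity hold for every network with a linear output layer after averaging over signal directions. They hold for arbitrary model classes and representable signals after averaging over the noise variance. Theorems 5, 7 and 9 show that the shape conclusion cannot be strengthened in the limit, and that the averages cannot be dropped.

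Like Theorem 3, our results concern global minimisers and a fixed design. We have also assumed Gaussian noise. The results do not describe the local minima reached by a particular optimiser, and they do not conflict with the experiments of [16] on particular data sets. The examples in Theorems 5 and 7(b) use specially constructed basis functions, so a given architecture may have a larger radius of monotonicity than $a_N$.

## Appendix A. Proof of Theorem 4

We begin with two lemmas for arbitrary ensembles. Put
$$Q_\lambda(\mathcal F)=\|F\|^2+(1-\lambda)D(\mathcal F)=\lambda\|F\|^2+\frac{1-\lambda}M\sum_m\|f_m\|^2,$$
$$V_\lambda(y)=\|y\|^2-A_\lambda(y)=\sup_{\mathcal F}\big\{2\langle y,F\rangle-Q_\lambda(\mathcal F)\big\}.\tag{A.1}$$
Lemma 14 shows that this agrees with (3) in the conic case.

**Lemma 12.** *For every ensemble:*

*(i) $V_\lambda(y)$ is convex in $y$, and is non-decreasing, convex and continuous in $\lambda\in[0,1]$. Each of $|V_\lambda(y)|$, $\|F_\lambda(y)\|^2$ and $(1-\lambda)D_\lambda(y)$ is at most $C(1+\|y\|^2)$, where $C$ depends only on the ensemble.*

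*(ii) For $\lambda<\lambda'<1$,*
$$D_\lambda(y)\le\frac{V_{\lambda'}(y)-V_\lambda(y)}{\lambda'-\lambda}\le D_{\lambda'}(y).$$
*The first inequality also holds for $\lambda'=1$.*

*(iii) Fix $\lambda$. At every $y$ where $V_\lambda$ is differentiable, and so almost everywhere, $\nabla V_\lambda(y)=2F_\lambda(y)$ and $F_s(y)\to F_\lambda(y)$ as $s\to\lambda$. If $\lambda<1$, then also $D_s(y)\to D_\lambda(y)=\partial_\lambda V_\lambda(y)$.*

*(iv) If the ensemble is non-degenerate and $\lambda<\lambda'$, then $\{y:V_{\lambda'}(y)>V_\lambda(y)\}$ is open and non-empty.*

*Proof.* (i) Comparison with one fixed $\mathcal F$ gives $0\le A_\lambda(y)\le A_0(y)\le C(1+\|y\|^2)$. The bounds follow from (1), after enlarging $C$. By (A.1), $V$ is a finite-valued supremum of affine functions of $(y,\lambda)$, each non-decreasing in $\lambda$. It is therefore convex and lower semicontinuous. A finite function with these two properties is continuous on a closed interval.

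(ii) Substitute the minimiser for one parameter into (A.1) for the other.

(iii) By (A.1), $2F_s(y)$ is a subgradient of $V_s$ at $y$. These vectors are bounded and $V_s\to V_\lambda$ pointwise. So every limit point is a subgradient of $V_\lambda$ at $y$, and equals $\nabla V_\lambda(y)$. For $\lambda<1$, convergence of $D_s$ follows from $(1-s)D_s(y)=A_s(y)-\|F_s(y)-y\|^2$. Part (ii) then identifies the derivative.

(iv) At $\lambda=0$ the minimisers are the tuples of nearest points. Some $y_0$ has a minimiser with positive diversity. Indeed, if $K_l\not\subseteq K_m$ for some $l,m$, take $y_0\in K_l\setminus K_m$. Otherwise the sets are equal and non-convex, and the Bunt–Motzkin theorem applies. By (ii) and convexity, $V_\lambda(y_0)$ is strictly increasing in $\lambda$. Openness follows from continuity in $y$. $\square$

The bounds in (i) and (ii) justify the uses of dominated convergence below.

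**Lemma 13.** *Let $\Psi(\lambda,v)=\mathbb E V_\lambda(\mu+\sqrt vZ)$. For $v>0$ we have $\mathrm{df}(\lambda;\mu,v)=\partial_v\Psi(\lambda,v)\ge0$.*

*Proof.* For $\sigma$ in a bounded interval, the map $\sigma\mapsto V_\lambda(\mu+\sigma Z)$ has Lipschitz constant $O(1+\|Z\|^2)$. At any given $\sigma>0$ its derivative is almost surely $2\langle Z,F_\lambda(\mu+\sigma Z)\rangle$. Hence $\partial_\sigma\Psi(\lambda,\sigma^2)=2\sigma\,\mathrm{df}(\lambda;\mu,\sigma^2)$. This is non-negative because $\sigma\mapsto\mathbb EV_\lambda(\mu+\sigma Z)$ is even and convex. $\square$

Differentiating a potential in the noise level is a familiar device for Gaussian channels; compare [7].

**Lemma 14.** *Suppose that the ensemble is conic and some $K_m\neq\{0\}$.*

*(i) Formulas (3) and (A.1) agree, and $|y|_\lambda:=\sqrt{V_\lambda(y)}$ is a seminorm with $|y|_\lambda\le\|y\|$. It is positive for almost every $y$.*

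*(ii) Where $V_\lambda$ is differentiable, $\langle y,F_\lambda(y)\rangle=V_\lambda(y)$ and $|\langle x,F_\lambda(y)\rangle|\le|x|_\lambda|y|_\lambda$ for all $x$. In particular, $\|F_\lambda(y)\|\le|y|_\lambda$.*

*(iii) Let $\nu$ be a finite positive measure on the unit sphere with $\int V_0\,d\nu>0$. Then $\lambda\mapsto\int V_\lambda\,d\nu$ has a concave reciprocal.*

*Proof.* (i) Replace $\mathcal F$ by $s\mathcal F$ in (A.1) and maximise over $s\in\mathbb R$. This gives (3), since tuples with $F=0$ contribute at most zero. Thus $|\cdot|_\lambda$ is a supremum of absolute values of linear forms. These have norm at most one because $Q_\lambda\ge\|F\|^2$. The seminorm vanishes precisely on the orthogonal complement of $\bigcup_mK_m$.

(ii) The first identity is Euler's relation for the 2-homogeneous function $V_\lambda$. The inequality follows by differentiating $|y+sx|_\lambda^2$ at $s=0$ and using the triangle inequality. For the last claim take $x=F_\lambda(y)$.

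(iii) For a fixed $y$, either $V_\lambda(y)=0$ for all $\lambda$, or
$$\frac1{V_\lambda(y)}=\inf_{\langle y,F\rangle\ne0}\frac{Q_\lambda(\mathcal F)}{\langle y,F\rangle^2}.$$
The latter is an infimum of affine functions of $\lambda$, so it is concave. Now a positive function $h$ has a concave reciprocal if and only if
$$h\big(s\lambda_0+(1-s)\lambda_1\big)\le\frac{c^2}{s}h(\lambda_0)+\frac{(1-c)^2}{1-s}h(\lambda_1)$$
for all $\lambda_0,\lambda_1$, all $s\in(0,1)$ and all $c\in\mathbb R$. To see this, minimise over $c$. These inequalities are linear in $h$ and also hold for $h=0$, so they are preserved by integration. $\square$

*Proof of Theorem 4.* (a) By homogeneity,
$$\mathrm{df}(\lambda;\mu,\sigma^2)=\mathrm{df}(\lambda;b,1).\tag{A.2}$$
With $y=b+Z$, Lemma 14(ii) gives
$$\mathrm{df}(\lambda;b,1)=\mathbb EV_\lambda(y)-\mathbb E\langle b,F_\lambda(y)\rangle.\tag{A.3}$$
Gaussian integration by parts gives $2\,\mathbb EF_\lambda(y)=\mathbb E\nabla V_\lambda(y)=\mathbb E[ZV_\lambda(y)]$. This proves the formula.

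Changing measure, we obtain
$$\mathrm{df}(\lambda;b,1)=\tfrac12\,\mathbb E\Big[V_\lambda(Z)\,e^{\langle b,Z\rangle-\|b\|^2/2}\big(2+\|b\|^2-\langle b,Z\rangle\big)\Big].$$
Write $Z=\|Z\|U$, where $U$ is uniform on the unit sphere and independent of $\|Z\|$. Put
$$\psi(a)=\mathbb E\big[\|Z\|^2\cosh(a\|Z\|)\big],\qquad\chi(a)=a\psi'(a)/\psi(a).$$
Since $V_\lambda$ is even and 2-homogeneous,
$$\mathrm{df}(\lambda;b,1)=\mathbb E\big[V_\lambda(U)k_b(U)\big],\qquad k_b(u)=\tfrac12e^{-\|b\|^2/2}\,\psi(\langle b,u\rangle)\big(2+\|b\|^2-\chi(\langle b,u\rangle)\big).\tag{A.4}$$
By rotational invariance, the average of $k_b(u)$ over $b$ in a centred sphere does not depend on $u$. Nor does it depend on the ensemble. Equation (A.4) is also valid when every $K_m=\mathbb R^N$, where $V_\lambda(U)=1$ and $\mathrm{df}=N$. So this average equals $N$, and the average of $\mathrm{df}$ is $N\,\mathbb EV_\lambda(U)=d(\lambda)$.

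(b) Continuity, strict monotonicity and the formula for $d'$ follow from Lemma 12. Positivity and concavity of $1/d$ follow from Lemma 14. Composing the strictly decreasing concave function $1/d$ with $t\mapsto1/t$ or $t\mapsto-\log t$ gives a strictly convex function.

(c) We use the usual exchange argument for penalty methods. For $\lambda<\lambda'<1$, optimality at $\lambda'$ and Lemma 12(ii) give
$$R_{\rm emp}(\lambda,y)-R_{\rm emp}(\lambda',y)\ge(1-\lambda')\big(D_{\lambda'}(y)-D_\lambda(y)\big)\ge0 .$$
Also $R_{\rm emp}(1,y)\le R_{\rm emp}(\lambda',y)$ by definition.

On the open set of Lemma 12(iv) we have $D_{\lambda'}(y)>D_\lambda(y)$. Otherwise, by Lemma 12(ii), $s\mapsto V_s(y)$ would be affine on $[\lambda,\lambda']$. Being positive and non-constant, it would have a strictly convex reciprocal, contrary to Lemma 14(iii). So the expected training error is strictly decreasing. Its continuity follows from Lemma 12(iii). $\square$

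## Appendix B. Proof of Theorem 5

Necessity follows from Theorem 4(b) by taking limits.

For sufficiency, approximate $1/g$ uniformly by its piecewise linear interpolants. Each is a minimum of finitely many positive non-increasing affine functions. After a small perturbation of the slopes and a diagonal argument, it suffices to treat
$$g(\lambda)=\max_{j\le J}\frac{\delta_j}{q_j},\qquad q_j=1+(1-\lambda)c_j,\qquad 0<\delta_1\le\dots\le\delta_J,\quad c_j>0.$$

Take Euclidean spaces $E_1\subseteq\dots\subseteq E_J$ with $\dim E_j=\lceil n\delta_j\rceil$. Let $\mathbb R^N=E_J\oplus\mathbb R^J$, let $e_1,\dots,e_J$ be an orthonormal basis of the second summand, and let $P_j$ be the projection onto $E_j$. Define
$$K_1=K_2=\bigcup_{j\le J}\big\{u\pm\sqrt{c_j}\,\|u\|\,e_j:u\in E_j\big\}.$$
This set is closed, conic and non-convex. We claim that
$$V_\lambda(y)=W:=\max_j\|P_jy\|^2/q_j\qquad\text{for }y\in E_J.\tag{B.1}$$

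The pair $u\pm\sqrt{c_j}\|u\|e_j$ has $F=u$ and $Q_\lambda=q_j\|u\|^2$. Taking $u=P_jy$ shows that $V_\lambda(y)\ge W$.

For the converse we must show that $\langle y,F\rangle^2\le WQ_\lambda$ for every pair. Let $f_1$ and $f_2$ come from $u_1\in E_i$ and $u_2\in E_j$, with $i\le j$. If $i=j$, then $\bar u=(u_1+u_2)/2$ lies in $E_j$ and $Q_\lambda\ge q_j\|\bar u\|^2$, which suffices.

If $i<j$, put
$$\alpha=1+c_i,\quad\beta=1+c_j,\quad a=2-\lambda,\quad\theta=\frac{\lambda}{a\beta},\quad z=u_2+\theta u_1\in E_j .$$
Then
$$4Q_\lambda=a\alpha\|u_1\|^2+2\lambda\langle u_1,u_2\rangle+a\beta\|u_2\|^2=(a\alpha-\lambda\theta)\|u_1\|^2+a\beta\|z\|^2,$$
$$2|\langle y,F\rangle|=|\langle y,(1-\theta)u_1+z\rangle|\le\sqrt W\big((1-\theta)\sqrt{q_i}\,\|u_1\|+\sqrt{q_j}\,\|z\|\big).$$
By the Cauchy–Schwarz inequality, it is enough to prove
$$\frac{q_i(1-\theta)^2}{a\alpha-\lambda\theta}+\frac{q_j}{a\beta}\le1.$$
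Since $q_i\le\alpha$ and $\alpha\ge1$, the first term is at most $(1-\theta)^2/(a-\lambda\theta)$. The second equals $1-(1/a-\theta)$. The inequality therefore follows from
$$(a-\lambda\theta)(1/a-\theta)-(1-\theta)^2=(1-\lambda)\,\theta\,(\lambda/a-\theta)\ge0 .$$
This proves (B.1).

By Lemma 14(i), $\big||Z|_\lambda-|P_JZ|_\lambda\big|\le\|Z-P_JZ\|$. Hence $\sqrt{d_n(\lambda)}$ and $\sqrt{\mathbb EV_\lambda(P_JZ)}$ differ by at most $\sqrt J$. Finally, $\|P_jZ\|^2/n\to\delta_j$ in $L^1$ and $q_j\ge1$. So (B.1) gives $d_n/n\to g$ uniformly. $\square$

## Appendix C. Proof of Theorem 6

By (A.2) we may take $\sigma=1$. We may also assume $\tau>0$. Write $d=d(\lambda)$ and $y=\mu+Z$.

(a) By Lemma 14,
$$\mathrm{df}=\mathbb E\langle Z,F_\lambda(y)\rangle\le\mathbb E\big[|Z|_\lambda(|Z|_\lambda+\|\mu\|)\big]\le d+\|\mu\|\sqrt d .$$
For the lower bound put $s=\sqrt{\mathbb EV_\lambda(y)}$. The function $\mu\mapsto\mathbb EV_\lambda(\mu+Z)$ is even and convex, so $s\ge\sqrt d$. By (A.3) and Lemma 14(ii), $\mathrm{df}\ge s(s-\|\mu\|)$. If $\|\mu\|\le\sqrt d$, this is at least $d-\|\mu\|\sqrt d$. Otherwise the bound follows from $\mathrm{df}\ge0$.

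(b) Let $V_\lambda=\sum_{k\ge0}h_k$ be the Hermite expansion in $L^2$ of the standard Gaussian measure, where $h_k$ is the component of degree $k$. Then $h_0=d$ and, by Lemma 14(ii),
$$\sum_kk\,\mathbb Eh_k(Z)^2=\mathbb E\|\nabla V_\lambda(Z)\|^2\le4d.\tag{C.1}$$
Put $\rho^2=\tau^2/(v+\tau^2)$. Homogeneity and Mehler's formula give
$$\Psi(\lambda,v)=(v+\tau^2)\sum_k\rho^kh_k(\mu/\tau).$$
Since $\rho<1$, we may differentiate term by term in $L^2$. By Lemma 13, almost surely,
$$\mathrm{df}(\lambda;\mu,v)=\sum_k(1-k/2)\rho^kh_k(\mu/\tau).$$
Take $v=1$. For $k\ge1$ we have $(1-k/2)^2\le k^2/4$ and $k\rho^{2k}\le\sum_{j\ge1}\rho^{2j}=\tau^2$. Orthogonality and (C.1) now give $\mathbb E_\mu(\mathrm{df}-d)^2\le\tau^2d$.

(c) Let $G_\lambda(r)=\mathbb E_ZV_\lambda(r\mu+Z)$. This is non-decreasing in $\lambda$ and convex in $r$. By (A.3), $\mathrm{df}=G_\lambda(1)-G_\lambda'(1)/2$.

Fix $r$. By homogeneity, conditional Jensen's inequality and (C.1), the ratio
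$$T_\lambda=\frac{G_\lambda(r)}{(1+r^2\tau^2)\,d(\lambda)}$$
has mean one and variance at most $4/d(\lambda)$. Given $\eta\in(0,1)$, choose $0=\lambda_0<\dots<\lambda_J=1$ with $d(\lambda_j)=(1+\eta)^jd(0)$ for $j<J$ and $d(1)\le(1+\eta)d(\lambda_{J-1})$. Chebyshev's inequality gives
$$\mathbb P\big(\max_j|T_{\lambda_j}-1|>\eta\big)\le\frac4{\eta^2}\sum_j\frac1{d(\lambda_j)}\le\frac{12}{\eta^3d(0)} .$$
Off this event, monotonicity gives $(1-\eta)/(1+\eta)\le T_\lambda\le(1+\eta)^2$ for all $\lambda$. Thus $G_\lambda(r)/d(\lambda)\to1+r^2\tau^2$ in probability, uniformly in $\lambda$.

By convexity, $G_\lambda'(1)$ lies between the difference quotients of $G_\lambda$ over $[1-\epsilon,1]$ and $[1,1+\epsilon]$. After division by $d(\lambda)$ these converge to $(2\mp\epsilon)\tau^2$. So $G'_\lambda(1)/d(\lambda)\to2\tau^2$, and hence $\mathrm{df}/d(\lambda)\to1$, in the same uniform sense. $\square$

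## Appendix D. Proof of Theorem 7

Let $\omega(a)=\mathbb E|a+\xi|^{N+1}$ and $\kappa(a)=a\omega'(a)-2\omega(a)$, so that $(a^{-2}\omega)'=a^{-3}\kappa$. We have $\kappa(0)<0$ and $\kappa'(0)=0$. For $a>0$,
$$\kappa''(a)=a\omega'''(a)=a(N+1)N(N-1)\,\mathbb E\big[|a+\xi|^{N-2}\operatorname{sgn}(a+\xi)\big]>0 .$$
So $\kappa$ has exactly one positive zero, where it changes sign from negative to positive. This zero is $a_N$.

The density of $\|Z\|$ shows that $\psi(a)$ is a constant multiple of $\int_{\mathbb R}|r|^{N+1}e^{ar-r^2/2}\,dr$, and hence of $e^{a^2/2}\omega(a)$. Therefore
$$2+a^2-\chi(a)=-\kappa(a)/\omega(a),\tag{D.1}$$
which has the sign of $a_N-a$ for $a\ge0$.

As $N\to\infty$, $\|Z\|/\sqrt N\to1$ in probability with uniformly sub-Gaussian tails. So $\chi(x/\sqrt N)\to x\tanh x$ for each $x>0$. Together with (D.1), this gives the limit of $\sqrt Na_N$.

The function $\psi$ is a power series in $a^2$ with positive coefficients. Hence $s\mapsto\log\psi(e^s)$ is strictly convex, and $\chi(a)$ is strictly increasing in $|a|$. The last factor of $k_b(u)$ in (A.4) is thus smallest at $u=\pm b/\|b\|$, where it equals (D.1) with $a=\|b\|$.

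(a) If $\|b\|\le a_N$, then $k_b$ is positive except at no more than two points. The claim follows from (A.4), Lemma 12(i) and (iv), homogeneity, and Lemma 14(iii).

(b) If $\|b\|>a_N$, choose $c\in(0,1)$ such that $k_b(u)<0$ whenever $|\langle b,u\rangle|>c\|b\|$. Give every member the class
$$K=\{y:|\langle b,y\rangle|\le c\|b\|\|y\|\}.$$
This is a proper conic set with non-empty interior, so it is not convex. For $y\in K$ we have $A_\lambda(y)=0$ for all $\lambda$. Thus, for $\lambda<\lambda'$, the non-negative function $V_{\lambda'}-V_\lambda$ vanishes at every point of the sphere where $k_b\ge0$. By Lemma 12(iv) it is positive on a non-empty open subset of the sphere. So (A.4) gives $\mathrm{df}(\lambda';b,1)<\mathrm{df}(\lambda;b,1)$. $\square$

## Appendix E. Proof of Theorem 8

(a) For measurable $h$ of polynomial growth, differentiation of the Gaussian density gives
$$\partial_v\,\mathbb Eh(\mu+\sqrt vZ)=\frac1{2v}\,\mathbb E\big[(\|Z\|^2-N)\,h(\mu+\sqrt vZ)\big].\tag{E.1}$$
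By Lemma 13, $\mathrm{df}$ is the right-hand side with $h=V_\lambda$. By Lemma 12 this is continuous in $\lambda\in[0,1]$. On $[0,1)$ its derivative is the right-hand side with $h=D_\lambda$, which is continuous by Lemma 12(iii). Applying (E.1) to $D_\lambda$ gives the identity.

(b) We have $\Psi(\lambda,t)\to V_\lambda(\mu)$ as $t\to0$. Integrating Lemma 13 gives
$$v\,\overline{\mathrm{df}}(\lambda;\mu,v)=\Psi(\lambda,v)-V_\lambda(\mu).\tag{E.2}$$
Hence $\overline{\mathrm{df}}-A_\lambda(\mu)/v=(\Psi(\lambda,v)-\|\mu\|^2)/v$. This has the stated properties by Lemma 12(i) and (iv). If $\mu\in\bigcap_mK_m$, then $A_\lambda(\mu)=0$. $\square$

## Appendix F. Proofs of Theorem 9 and Corollary 10

On any non-empty compact set, the form $\langle Z,\cdot\rangle$ almost surely has a unique maximiser. Indeed, each maximiser is a subgradient of the support function, which is differentiable almost everywhere.

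*Proof of Theorem 9.* (a) Let $\Pi$ be the compact set of nearest points to $\mu$ in $K$. Choose a tuple in $\Pi^M$ with diversity $\delta>0$. For small $v$, put $\lambda_v=(B+1)v/\delta$ and $y_v=\mu+\sqrt vZ$. By Lemma 12(ii),
$$V_{\lambda_v}(\mu)-V_0(\mu)\ge\lambda_v\delta,\qquad V_{\lambda_v}(y_v)-V_0(y_v)\le\lambda_vD_{\lambda_v}(y_v).$$
So (E.2) gives
$$\overline{\mathrm{df}}(\lambda_v;\mu,v)-\overline{\mathrm{df}}(0;\mu,v)\le\frac{B+1}{\delta}\big(\mathbb ED_{\lambda_v}(y_v)-\delta\big).\tag{F.1}$$

We show that the expectation tends to zero as $v\to0$. Fix $Z$ such that $\langle Z,\cdot\rangle$ has a unique maximiser $q$ on $\Pi$. Let $\mathcal F^v=(f_m^v)$ be a minimiser at $(\lambda_v,y_v)$. These tuples stay bounded, by Lemma 12(i). Comparison with $(q,\dots,q)$ gives
$$\frac1M\sum_m\big(\|f_m^v-\mu\|^2-\|q-\mu\|^2\big)+\frac{2\sqrt v}M\sum_m\langle Z,q-f^v_m\rangle\le\lambda_vD(\mathcal F^v)=O(v).$$
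The terms of the first sum are non-negative, so they tend to zero. Hence every limit point $(f_m)$ lies in $\Pi^M$. Dropping the first sum and dividing by $\sqrt v$ gives $\sum_m\langle Z,q-f_m\rangle\le0$. This forces $f_m=q$ for all $m$.

Thus $D_{\lambda_v}(y_v)\to0$ almost surely, and in mean by dominated convergence. For small $v$ the left side of (F.1) is therefore below $-B$. It is an average over $t\in(0,v)$, so some $t$ has the required property.

(b) Let $h=V_{\lambda'}-V_\lambda$. By Lemma 12(i) and (iv), $\mathbb Eh(y_v)>0$ for every $v>0$. Since $K$ is compact, $L_1(\cdot,y_v)$ has a minimiser $\mathcal F^v$, and
$$0\le h(y_v)\le V_1(y_v)-V_0(y_v)\le D(\mathcal F^v).$$
Let $q$ be the almost surely unique maximiser of $\langle Z,\cdot\rangle$ on $K$. Comparison with $(q,\dots,q)$ gives
$$\frac{2\sqrt v}M\sum_m\langle Z,q-f_m^v\rangle\le\|q-\mu\|^2 .$$
Each term is non-negative, so every $f_m^v\to q$ as $v\to\infty$. By bounded convergence, $\mathbb Eh(y_v)\to0$. Hence $\partial_v\mathbb Eh(y_v)<0$ for some $v$, and Lemma 13 completes the proof. $\square$

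*Proof of Corollary 10.* The linear output layer makes $K$ conic. A convex conic set is a subspace. So to prove that $K$ is not convex, it suffices to show that $K$ spans $\mathbb R^N$ and $K\ne\mathbb R^N$.

Choose $w$ such that the numbers $t_n=\langle w,x_n\rangle$ are distinct. Relabel the points and choose thresholds with $s_1<t_1<s_2<\dots<s_N<t_N$. Use one unit in each layer. For ReLU networks, $K$ contains the vectors $(\max(t_n-s_k,0))_n$ for $k=1,\dots,N$. For tanh networks, letting the scale of the first unit tend to infinity shows that $K$ contains $(\operatorname{sgn}(t_n-s_k))_n$. Either family is a basis of $\mathbb R^N$.

The map from parameters to predictions is definable in the real exponential field, which is o-minimal [18]. In an o-minimal structure, neither taking a definable image nor taking a closure increases dimension [5, Chapter 4]. So $\dim K\le p<N$.

Theorem 9(a) and the Bunt–Motzkin theorem now give $\mu$, $\lambda$ and $t$. By (A.2), the signal $\sigma\mu/\sqrt t$ has the required property at noise variance $\sigma^2$. $\square$

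## Appendix G. Proof of Theorem 11

Put $s^2=\sigma^2+\tau^2$. The vector $y$ has a rotationally invariant density and $\mathbb E\|y\|^2=Ns^2$. By homogeneity, $\mathbb EV_\lambda(y)=s^2d(\lambda)$. Differentiating gives $\mathbb ED_\lambda(y)=s^2d'(\lambda)$ for $\lambda<1$. By (1) and (A.1),
$$\mathbb ER_{\rm emp}(\lambda,y)=s^2\big(N-d(\lambda)-(1-\lambda)d'(\lambda)\big),$$
with the last term absent at $\lambda=1$. Substituting this and Theorem 4(a) into (2) gives the formula for $R$. Hence
$$R(1)-R(\lambda)=(\sigma^2-\tau^2)\big(d(1)-d(\lambda)\big)+(\sigma^2+\tau^2)(1-\lambda)d'(\lambda).$$
Since $d$ is convex and strictly increasing, $d'>0$ on $(0,1)$. This settles the case $\tau\le\sigma$. If $d'$ is bounded, it has a limit $\ell\in(0,\infty)$ at one, and
$$\frac{R(1)-R(\lambda)}{1-\lambda}\to2\sigma^2\ell>0.$$

Finally, let $P$ be the projection onto the span of $\bigcup_mK_m$. Suppose that this span is a sum of subspaces $E_m\subseteq K_m$. This holds for fixed basis functions, and also for $M\ge N$ identical conic classes, by choosing lines. There is then a linear map $y\mapsto\mathcal F(y)\in\prod_mE_m$ with ensemble prediction $Py$, and $D(\mathcal F(y))\le C\|y\|^2$ for some $C$. So $V_1(y)=\|Py\|^2$ and $V_1(y)-V_\lambda(y)\le C(1-\lambda)\|y\|^2$. By convexity,
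$$d'(\lambda)\le\frac{d(1)-d(\lambda)}{1-\lambda}\le CN.\qquad\square$$
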